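# A conic proof that Dempster's rule commutes with convex closure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cuzzolin proved that, on a finite frame, Dempster's sum with a fixed belief function commutes with convex closure, provided that undefined sums are discarded. His proof computes how the rule changes the weights of a convex combination, and then inverts that change. We give a proof which needs neither step: the two sets in question are the same section of one cone. The argument covers arbitrary sets of belief functions on a finite frame, including members in total conflict with the fixed one. The formula for the weights and the description of conditional subspaces follow in a few lines. As an application we determine the vertices and the dimension of conditional subspaces.

**Index Terms**

Theory of evidence, belief space, Dempster's rule, convex cone, commutativity, conditional subspace.

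## I. Introduction

In the *theory of evidence* of Dempster [8] and Shafer [13], a body of evidence is described by a *belief function* (b.f.), and distinct bodies of evidence are pooled by an operation $\oplus$ known as *Dempster's rule*. The belief functions on a finite frame form a convex set, so one may ask how pooling interacts with convex closure $Cl$.

The answer is the main theorem of Cuzzolin's paper [4, Theorem 8]:

$$b\oplus Cl(b_1,\dots,b_n)=Cl\big(b\oplus b_i:\ b_i \text{ is combinable with } b\big). \tag{1}$$

The left-hand side collects those sums $b\oplus c$, with $c\in Cl(b_1,\dots,b_n)$, which exist. From (1) he obtains the shape of the *conditional subspace* of $b$, the set of all outcomes of combining $b$ with further evidence. The commutativity property goes back to Cuzzolin and Frezza [7], and the resulting geometry is developed in [3], [5], [6].

There are two obstacles to (1). Normalization makes the rule non-affine, so that a convex combination and its image generally have different weights. Moreover, the rule is undefined when the evidence is in total conflict. The proof in [4] computes the new weights, separates the non-combinable generators from the others, and solves a system of equations to recover the old weights.

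Here we regard a belief function as a ray. Normalization then only rescales a generator of a cone, while total conflict turns a generator into the zero vector. A cone is unaffected by rescaling its generators or by omitting a zero generator, so both obstacles disappear together.

The ingredients are classical. Hummel and Landy [9] showed that normalization can be postponed, and represented total conflict by an absorbing element. Klawonn and Smets [10] wrote the unnormalized rule as a matrix; our operator $T$ is their Dempsterian specialization matrix with the empty set removed. Viewing convex sets as sections of cones is standard [12, Section 2], as is the description of linear-fractional maps by rays [2, Section 2.3.3]. The analogue of (1) for Bayesian conditioning of convex sets of probabilities is also familiar (see [11]). Our contribution is to arrange these ideas into a proof of the whole of (1) with no change of weights to compute or invert. No result of the cited works is assumed.

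Section II fixes the definitions, and Section III the coordinates. Section IV proves the theorem and deduces from it the formula for the weights and the form of conditional subspaces. Section V compares the proof with the earlier arguments, and uses the same cone to find the vertices of conditional subspaces.

## II. The theory of evidence

Throughout, $\Theta$ is a finite non-empty set, the *frame*. The letters $A,B,E$ denote non-empty subsets of $\Theta$.

### A. Belief functions

*Definition 1:* A *basic probability assignment* is a family of masses $m_b(A)\ge 0$ with $\sum_A m_b(A)=1$. Its *belief function* is

$$b(B)=\sum_{A\subseteq B}m_b(A).$$

The sets of positive mass are the *focal elements* of $b$. Their union is the *core* $\mathcal C_b$.

### B. Dempster's rule

*Definition 2:* For two belief functions $b,c$ let

$$k(b,c)=\sum_{A\cap B\neq\emptyset}m_b(A)\,m_c(B).$$

They are *combinable* if $k(b,c)>0$. In that case their *Dempster's sum* $b\oplus c$ is the b.f. with masses

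$$m_{b\oplus c}(E)=\frac{1}{k(b,c)}\sum_{A\cap B=E}m_b(A)\,m_c(B).$$

For a set $S$ of belief functions we write

$$b\oplus S=\{b\oplus c:\ c\in S,\ k(b,c)>0\}.$$

## III. The belief space and its coordinates

Let $V$ be the vector space of real functions on the non-empty subsets of $\Theta$. The *belief space* $\mathcal B\subset V$ is the set of all belief functions. It lies in the hyperplane

$$H=\{v\in V:\ v(\Theta)=1\}.$$

In [4] the constant coordinate $v(\Theta)$ is dropped, which makes no difference to convex combinations. We keep it, so that distinct belief functions lie on distinct rays from the origin.

For $X\subseteq V$, let $\operatorname{cone}(X)$ be the set of finite linear combinations of points of $X$ with non-negative coefficients. The *convex closure* $Cl(X)$ consists of those combinations whose coefficients add up to one. In particular $\operatorname{cone}(\emptyset)=\{0\}$ and $Cl(\emptyset)=\emptyset$.

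Let $b_A$ be the b.f. which gives mass one to $A$. Thus $b_A(B)$ is $1$ if $A\subseteq B$ and $0$ otherwise. When subsets are listed by increasing size, these values form a triangular matrix with unit diagonal. Hence the $b_A$ are a basis of $V$, and every vector has a unique expansion

$$v=\sum_A m_v(A)\,b_A,$$

with coordinates $m_v(A)$ linear in $v$. By Definition 1, the coordinates of a belief function are its masses. Consequently the belief functions whose focal elements belong to a collection $\mathcal E$ form the simplex $Cl(b_A:A\in\mathcal E)$, and

$$\mathcal B=Cl(b_A:\ \emptyset\ne A\subseteq\Theta). \tag{2}$$

This recovers Theorem 4 and Corollary 1 of [4].

## IV. Conic geometry of Dempster's rule

### A. The rule before normalization

Fix $b\in\mathcal B$. The numerator in Definition 2 defines a linear map $T:V\to V$,

$$Tv=\sum_{A\cap B\neq\emptyset}m_b(A)\,m_v(B)\,b_{A\cap B}. \tag{3}$$

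For $c\in\mathcal B$ we have

$$Tc=\begin{cases}k(b,c)\,(b\oplus c)&\text{if } k(b,c)>0,\\[2pt] 0&\text{if } k(b,c)=0.\end{cases} \tag{4}$$

The first line restates Definition 2. The second holds because, for $v=c$, the coefficients in (3) are non-negative and add up to $k(b,c)$.

### B. Commutativity with convex closure

*Theorem 1:* For every belief function $b$ on a finite frame and every set $S\subseteq\mathcal B$,

$$b\oplus Cl(S)\;=\;H\cap\operatorname{cone}(TS)\;=\;Cl(b\oplus S).$$

*Proof:* Since $T$ is linear, $\operatorname{cone}(TS)$ consists of $0$ and the positive multiples of the vectors $Tc$ with $c\in Cl(S)$. By (4), the positive multiples of $Tc$ meet $H$ exactly at $b\oplus c$ if this sum exists, and miss $H$ otherwise. This gives the first equality.

Again by (4), the set $b\oplus S$ is obtained from $TS$ by omitting the zero vector and multiplying the other vectors by positive numbers. Hence $\operatorname{cone}(TS)=\operatorname{cone}(b\oplus S)$. A linear combination of points of $H$ lies in $H$ exactly when its coefficients add up to one. As $b\oplus S\subseteq H$, this gives the second equality. ■

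Taking $S=\{b_1,\dots,b_n\}$ proves (1), with no assumption of combinability. When every $b_i$ is combinable with $b$ we obtain Corollary 3 of [4].

### C. The weights of a combination

The formula for the weights [4, Theorem 7], on which the original proof rests, was not needed above. It can be read off from (4).

*Proposition 1:* Let $c=\sum_i\alpha_i b_i$ be a finite convex combination of belief functions, and put $k_i=k(b,b_i)$. If $\alpha_ik_i>0$ for some $i$, then $b\oplus c$ exists and

$$b\oplus c=\sum_{i:\,k_i>0}\frac{\alpha_ik_i}{\sum_j\alpha_jk_j}\,(b\oplus b_i).$$

*Proof:* By linearity and (4), $Tc=\sum_{i:\,k_i>0}\alpha_ik_i\,(b\oplus b_i)$. Evaluating at $\Theta$ gives $k(b,c)=\sum_j\alpha_jk_j>0$. Divide by this number. ■

### D. Conditional subspaces

*Definition 3* (from [4]): The *conditional subspace* of $b$ is $\langle b\rangle=b\oplus\mathcal B$. The *compatible simplex* of $b$ is $C(b)=Cl(b_A:\emptyset\ne A\subseteq\mathcal C_b)$, that is, the set of belief functions whose core is contained in $\mathcal C_b$.

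Theorem 1 allows non-combinable generators, so it can be applied to the entire belief space. This yields Theorem 9 and Corollary 5 of [4] at once.

*Corollary 1:* $\ \langle b\rangle=Cl(b\oplus b_A:\ \emptyset\neq A\subseteq\mathcal C_b)=b\oplus C(b)$.

*Proof:* By (3),

$$Tb_A=\sum_{B:\,B\cap A\neq\emptyset}m_b(B)\,b_{B\cap A}. \tag{5}$$

This vector is zero exactly when $A\cap\mathcal C_b=\emptyset$, and otherwise equals $Tb_{A\cap\mathcal C_b}$. By (4), the generators (2) of $\mathcal B$ and the generators of $C(b)$ therefore have the same set of sums with $b$, namely $\{b\oplus b_A:\emptyset\ne A\subseteq\mathcal C_b\}$. Apply Theorem 1 to each of the two sets of generators. ■

*1) Example: a frame with two elements:* Let $\Theta=\{x,y\}$, and omit the braces around singletons. Then

$$Tb_\Theta=b,\qquad Tb_x=(1-m_b(y))\,b_x,\qquad Tb_y=(1-m_b(x))\,b_y.$$

If $b\neq b_x,b_y$, both scalar factors are positive and have no effect on the cone. Its section is $\langle b\rangle=Cl(b,b_x,b_y)$. If $b=b_x$, the three vectors are $b_x$, $b_x$ and $0$. The cone is then a single ray, and $\langle b\rangle=\{b_x\}$. The case $b=b_y$ is symmetric.

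## V. Discussion and developments

### A. Comparison with earlier arguments

The proof of (1) in [4] has three stages.

1. The masses of $b\oplus\sum_i\alpha_ib_i$ are expanded to find the new weights (Theorem 7 there). This gives one inclusion.
2. For the other inclusion, the generators are split into combinable and non-combinable ones, and the latter are eliminated (Equations (26) and (27) there).
3. The system relating the two families of weights is solved, and its solution is renormalized (Equation (28) there).

The passage to conditional subspaces then uses an auxiliary belief function, constructed for each b.f. combinable with $b$ (Theorem 9 there).

One can shorten this route with known tools, by combining the linearity of the unnormalized rule [10] with the fact that linear-fractional maps send segments onto segments [2, Section 2.3.3]. However, the proof of that fact in [2] is again a change of weights. The fact also requires a positive denominator, and (1) has no analogue for general linear-fractional maps. For example, $t\mapsto1/t$ sends $(0,1]$ onto a half-line, although it is defined at only one endpoint of $[0,1]$. The second stage is thus still required on that route.

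The proof of Theorem 1 has none of the three stages. It uses only the linearity of $T$ and Equation (4), and does not depend on the number of generators. We know of no earlier proof of (1) which dispenses with the change of weights.

### B. The vertices of a conditional subspace

The following application plays no part in the proofs above. In [4], any convex closure of finitely many points is called a simplex, and the listed points are called its vertices. We now use these words in their strict sense: a vertex is an extreme point, and a simplex has affinely independent vertices.

Let $G_b$ be the graph on $\mathcal C_b$ in which two distinct points are adjacent when some focal element contains both. Call a non-empty set $A\subseteq\mathcal C_b$ *connected* if it induces a connected subgraph. Let $\mathcal D_b$ be the collection of non-empty subsets of focal elements of $b$. The criterion below is similar in spirit to the connectivity criterion for adjacency in the cut polytope [1].

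*Theorem 2:* Let $b$ be a belief function on a finite frame.

1. The map $A\mapsto b\oplus b_A$ is a bijection from the connected sets onto the vertices of $\langle b\rangle$.
2. The dimension of $\langle b\rangle$ is $|\mathcal D_b|-1$.
3. $\langle b\rangle$ is a simplex if and only if the inclusion-maximal focal elements of $b$ are pairwise disjoint.

*Proof:* 1) Let $A\subseteq\mathcal C_b$ have connected components $A_1,\dots,A_r$. A focal element meets at most one of them, so (5) gives $Tb_A=\sum_jTb_{A_j}$. By Theorem 1 and Corollary 1, $\langle b\rangle$ is therefore the convex closure of the points $b\oplus b_A$ with $A$ connected. It remains to show that none of these is a convex combination of those indexed by the other connected sets.

We use the commonality numbers $q_v(E)=\sum_{B\supseteq E}m_v(B)$ of [13]. They are linear in $v$. An intersection contains $E$ exactly when both sets do, so (3) gives $q_{Tv}(E)=q_b(E)\,q_v(E)$. Note also that $q_b(E)>0$ for $E\in\mathcal D_b$.

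Let $A$ be connected, and suppose that $Tb_A=\sum_B\lambda_BTb_B$, where $B$ ranges over the connected sets and $\lambda_B\ge0$. Taking commonalities at $E\in\mathcal D_b$ and dividing by $q_b(E)$, we find

$$\sum_{B\supseteq E}\lambda_B=\begin{cases}1&\text{if }E\subseteq A,\\0&\text{otherwise.}\end{cases}$$

Consider any $B$ with $\lambda_B>0$. The choices $E=\{x\}$ with $x\in\mathcal C_b\setminus A$ show that $B\subseteq A$. For adjacent $x,y\in A$, comparing $E=\{x\}$ with $E=\{x,y\}$ shows that $x\in B$ implies $y\in B$. Since $B$ is non-empty and $A$ is connected, $B=A$. By (4), this rules out the convex combinations in question.

2) By (5), the range of $T$ lies in the span of the $b_E$ with $E\in\mathcal D_b$. For $A\in\mathcal D_b$, the vector $Tb_A$ equals $q_b(A)\,b_A$ plus a combination of the $b_E$ with $E\subsetneq A$, and $q_b(A)>0$. These $|\mathcal D_b|$ vectors are thus linearly independent, and $T$ has rank $|\mathcal D_b|$. The set $\langle b\rangle$ spans the range of $T$ and lies in $H$, which misses the origin. Its affine dimension is therefore $|\mathcal D_b|-1$.

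3) Every member of $\mathcal D_b$ is connected. By parts 1 and 2, $\langle b\rangle$ is a simplex exactly when every connected set belongs to $\mathcal D_b$. If the maximal focal elements are pairwise disjoint, they are the components of $G_b$, and the condition holds. If two distinct maximal focal elements meet, their union is connected and does not belong to $\mathcal D_b$. ■

For instance, let $b$ have the two focal elements $\{x,y\}$ and $\{y,z\}$. Then $|\mathcal D_b|=5$, and every non-empty subset of $\{x,y,z\}$ except $\{x,z\}$ is connected. So $\langle b\rangle$ is a four-dimensional polytope with six vertices.

## VI. Conclusions

On a finite frame, Dempster's sum with a fixed belief function is a linear map followed by rescaling onto a hyperplane, and total conflict corresponds to the zero vector. Combining and taking convex closures, in either order, therefore produce the same section of the same cone. This proves Cuzzolin's commutativity theorem in full, for finite and infinite sets of generators. Applied to the whole belief space, the same cone gives the conditional subspaces, together with their vertices and dimension.
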